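\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\by}{\boldsymbol{y}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}

\begin{document}

\title[Conjugate kernels with heavy-tailed weights and data]{A tangent law for conjugate kernel random matrices with heavy-tailed weights and data}
\author{Claude}
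\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 46L54, 68T07}
\keywords{Conjugate kernel, nonlinear random matrices, heavy tails, Gaussian equivalence, free convolution}

\begin{abstract}
We study the eigenvalue distribution of the conjugate kernel matrix $YY^\top$, $Y=f(WX)$, when the weights $W$ and the data $X$ both have symmetric power-law tails, with indices $\alpha$ and $\beta$. For a bounded, continuous, odd activation we find four phases. If $\alpha\neq\beta$ and one index is below $2$, the limit has unbounded support. If $\alpha=\beta<2$, the limit is a Marchenko--Pastur law, whatever the activation. If both indices are at least $2$, the preactivations are Gaussian and the limit is the Pennington--Worah law, except at the single point $\alpha=\beta=2$. There a new law appears, described by the function $\tan\sqrt z/\sqrt z$. We also compute it for activations of linear growth such as ReLU. Finally, for symmetric entries in the Gaussian domain of attraction, we give a necessary and sufficient condition for the Pennington--Worah law.
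\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A conjugate kernel matrix is the sample covariance matrix $YY^\top$ of the features $Y=f(WX)$ produced by one layer of a random neural network. When the weights $W$ and the data $X$ have i.i.d.\ light-tailed entries, its eigenvalue distribution converges to a universal law, found by Pennington and Worah~\cite{PW} and established beyond the Gaussian case by Benigni and P\'ech\'e~\cite{BP}. Guionnet and Piccolo~\cite{GP} showed that universality is lost when the weights are heavy-tailed and the data remain light-tailed. Each neuron is then governed by a few large weights. Neurons that place such weights on a common input are strongly correlated, and the limit depends on the law of the data beyond its variance.

Here we ask what happens when the data are heavy-tailed as well. One might expect still stronger correlations. One might also expect the Pennington--Worah law as soon as the entries of $W$ and $X$ satisfy the central limit theorem. Both expectations fail when the two tails have the same index $\alpha$. To see why, write $|W_{ik}|=n^{u/\alpha}$ and $|X_{kj}|=n^{v/\alpha}$ with $u,v\in[0,1]$. For $\alpha<2$, the leading terms of $\sum_kW_{ik}X_{kj}$ are spread uniformly along the segment $u+v=1$. The largest weights of a neuron, which create the correlations in~\cite{GP}, occupy only an endpoint of this segment. For $\alpha=2$, the variance is spread uniformly over the square $[0,1]^2$, and a bounded activation discards the half $u+v>1$. The indicator of the square is a kernel of rank one, but that of the remaining triangle is a Volterra kernel. We show that all of its singular values enter the limiting spectrum.

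\subsection{Model and main results}

Let $W\in\R^{p\times n}$ and $X\in\R^{n\times m}$ be independent matrices with i.i.d.\ entries of laws $\nu_w$ and $\nu_x$. We write $W_i$ for the rows of $W$, $X_j$ for the columns of $X$, and $w,x$ for independent variables of laws $\nu_w,\nu_x$.

\begin{hyp}[Entries]\label{hyp1}
The laws $\nu_w$ and $\nu_x$ are symmetric, differ from $\delta_0$, and do not depend on $n$.
\end{hyp}

\begin{hyp}[Dimensions]\label{hyp2}
As $n\to\infty$, $n/m\to\phi\in\,]0,\infty[$ and $n/p\to\psi\in\,]0,\infty[$. We set $\gamma=\phi/\psi$.
\end{hyp}

For large $n$, define $b_n\to\infty$ by $n\E[1\wedge(wx/b_n)^2]=1$. The preactivations, the features and the conjugate kernel matrix are
\[
S_{ij}=\frac{W_i\cdot X_j}{b_n},\qquad Y_{ij}=\frac{f(S_{ij})}{\sqrt m},\qquad M=YY^\top,
\]
and $\hat\mu_M$ is the empirical spectral measure of $M$. In all the theorems below, $S_{11}$ converges in law to a symmetric stable variable $S$. When $S$ is Gaussian, our normalization makes it standard.

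Let $\MP_\gamma$ be the Marchenko--Pastur law with mean $1$ and variance $\gamma$. We write $\boxtimes$ for free multiplicative convolution, and $R_\nu(z)=\sum_{r\ge1}\kappa_r(\nu)z^{r-1}$ for the generating series of the free cumulants of $\nu$ (see~\cite{NS}). For a standard Gaussian variable $Z$, set
\[
\theta_1=\var f(Z),\qquad a_0=\E[Zf(Z)],\qquad\theta_2=a_0^2 .
\]
The \emph{Pennington--Worah law} is $\MP_\gamma\boxtimes\nu$, where
\begin{equation}\label{eq:PW}
R_\nu(z)=\theta_1-\theta_2+\frac{\theta_2}{1-\theta_2z/\psi}.
\end{equation}
Our first theorem covers every pair of tail indices.

\begin{thm}[Phase diagram]\label{main1}
Under Assumptions~\ref{hyp1} and~\ref{hyp2}, suppose that
\[
\PP(|w|>t)\sim c_wt^{-\alpha},\qquad\PP(|x|>t)\sim c_xt^{-\beta}\qquad(t\to\infty),
\]
with $\alpha,\beta,c_w,c_x>0$. Let $f$ be bounded and continuous, and in case (d) also odd. Then $\hat\mu_M$ converges weakly almost surely to a deterministic probability measure $\mu$.
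\begin{enumerate}
\item[(a)] If $\alpha,\beta\ge2$ and $(\alpha,\beta)\ne(2,2)$, then $\mu$ is the Pennington--Worah law.
\item[(b)] If $\alpha=\beta=2$, then $\mu=\MP_\gamma\boxtimes\nu$, where $\nu$ is compactly supported and
\begin{equation}\label{eq:tan}
R_\nu(z)=\theta_1-\theta_2+\theta_2\,\frac{\tan\sqrt{2\theta_2z/\psi}}{\sqrt{2\theta_2z/\psi}}.
\end{equation}
\item[(c)] If $\alpha=\beta<2$, then $\mu$ is $\MP_\gamma$ dilated by $\var f(S)$.
\item[(d)] If $\alpha\ne\beta$ and $\min(\alpha,\beta)<2$, then $\mu$ has unbounded support, unless $f\equiv0$.
\end{enumerate}
\end{thm}

For example, Cauchy weights with Gaussian data give an unbounded spectrum. Cauchy weights with Cauchy data give the same limit as if the entries of $Y$ were independent. Case (b) includes Student variables with two degrees of freedom. The laws in (a) and (b) differ whenever $\theta_2\ne0$, since their second moments are
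\[
(1+\gamma)\theta_1^2+\frac{\theta_2^2}{\psi}\qquad\text{and}\qquad(1+\gamma)\theta_1^2+\frac23\,\frac{\theta_2^2}{\psi}.
\]
In case (d) we obtain $\mu$ as a limit of the laws constructed in~\cite{GP}, and we do not give a closed formula. The proof also covers light-tailed data. It therefore confirms, for L\'evy weights, the conjecture in~\cite[Section 1.2]{GP} that the limit is not compactly supported.

Case (b) shows that Gaussian preactivations do not imply the Pennington--Worah law. The next theorem gives the exact condition. Consider the truncated variances
\[
L_w(t)=\E[w^2\1_{|w|\le t}],\qquad L_x(t)=\E[x^2\1_{|x|\le t}],\qquad L(t)=\E[w^2x^2\1_{|wx|\le t}].
\]
Recall that $w$ is in the Gaussian domain of attraction if and only if $L_w$ is slowly varying.

\begin{thm}[Universality criterion]\label{main2}
Under Assumptions~\ref{hyp1} and~\ref{hyp2}, suppose that $L_w$ and $L_x$ are slowly varying. Let $f$ be bounded and continuous. If
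\begin{equation}\label{eq:criterion}
\sup_{u,v>0,\ uv\le b_n}\frac{L_w(u)L_x(v)}{L(b_n)}\longrightarrow1,
\end{equation}
then $\hat\mu_M$ converges weakly almost surely to the Pennington--Worah law. When $\theta_2\ne0$, condition~\eqref{eq:criterion} is also necessary. It holds whenever $w$ or $x$ has finite variance.
\end{thm}

At the critical point we can also treat unbounded activations. For $a,b\in\R$, define the entire function
\[
D_{a,b}(z)=1-(a^2+b^2)\,\frac{1-\cos\big((a-b)\sqrt z\big)}{(a-b)^2}\quad(a\ne b),\qquad D_{a,a}(z)=1-a^2z.
\]

\begin{thm}[Tangent law]\label{main3}
Let the entries and dimensions be as in Theorem~\ref{main1}(b). Let $f$ be continuous, and suppose that $f(y)-a_1y-a_2|y|$ is bounded for some $a_1,a_2\in\R$. Then $b_n^2\sim\frac12c_wc_x\,n\log^2n$, and $\hat\mu_M$ converges weakly almost surely to $\MP_\gamma\boxtimes\nu$, where $\nu$ is compactly supported and
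\begin{equation}\label{eq:general}
R_\nu(z)=\theta_1-\theta_2-\psi\,\frac{\dd}{\dd z}\log\Big(D_{a_0,a_1}(2z/\psi)\,D_{0,a_2}(2z/\psi)\Big).
\end{equation}
\end{thm}

Since $D_{a,0}(z)=\cos(a\sqrt z)$, this reduces to~\eqref{eq:tan} for bounded $f$. For $f(y)=\max(y,0)$ it gives
\[
R_\nu(z)=\frac14-\frac1{2\pi}+\frac1{2-z/\psi}+\frac14\,\frac{\tan\sqrt{z/(2\psi)}}{\sqrt{z/(2\psi)}}.
\]
For $f(y)=y$ it gives the usual law $\MP_\gamma\boxtimes\MP_{1/\psi}$, dilated by $2$. Clipping the identity at any fixed level, however high, replaces this law by~\eqref{eq:tan}.

\subsection{Related work}

The Pennington--Worah law was proved in~\cite{BP} by the moment method, for entries with tails lighter than exponential and for analytic activations. P\'ech\'e~\cite{Pe} identified it with the spectrum of a linear model with independent noise. A second approach, due to Louart, Liao and Couillet~\cite{LLC} and developed by Fan and Wang~\cite{FW}, conditions on one factor and treats $M$ as a sample covariance matrix. It rests on the concentration of quadratic forms, as in the theorem of Bai and Zhou~\cite{BZ}, and has recently led to local laws~\cite{FMPW}. We follow this approach, but have to prove the concentration without any moment assumption. We also use the idea, familiar from kernel matrices~\cite{EK,CS}, of separating the first-order term of an orthogonal expansion from the higher ones. Gaussian equivalence is known to fail in certain learning problems with quadratic scaling~\cite{WHLFM}. The failure found here concerns the bulk spectrum in the proportional regime.

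For one heavy-tailed matrix, limiting spectra are known for sample covariances~\cite{BDG} and sample correlations~\cite{HY}. The work closest to ours is~\cite{GP}, where the data have moments of all orders and the activation is bounded. From it we borrow the use of exponentials $e^{ity}$ in place of polynomials, and we apply its main theorem in case (d). To our knowledge, the model with two heavy-tailed factors has not been solved before.

Two other precedents should be mentioned. Battista and Monasson~\cite{BM} used free probability arguments to express the spectrum of a sum of many Euclidean kernel matrices through the eigenvalues of one kernel. The matrix $K'$ in the proof of Lemma~\ref{lem:K} is a sum of this kind. Ejsmont and Lehner~\cite{EL} introduced the \emph{free tangent law}, with $R$-transform $\tan z$, as a limit of sums of free commutators. Our law is different, but in both cases the tangent comes from the spectrum of a triangular kernel.

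\subsection{Outline of proofs}

Fix one weight $w$ and the matching data coordinate $x$, and average $f(S_{11})$ over all the other coordinates. After centering and multiplying by $\sqrt n$, this gives a kernel $h_n(w,x)$. Our main tool, Proposition~\ref{prop:main}, applies whenever the preactivations are asymptotically pairwise independent. It states that the spectrum of $M$ is then determined by $\var f(S_{11})$ and the singular values of $h_n$. It remains to compute these. Asymptotically, $h_n$ has rank at most one in case (a), is a Volterra kernel in case (b), and vanishes in operator norm in case (c). In case (d) a few weights dominate each neuron, and we argue directly.

\subsection{Overview}

Section~\ref{sec:general} proves Proposition~\ref{prop:main}. Section~\ref{sec:gauss} proves Theorems~\ref{main2} and~\ref{main3}, and with them cases (a) and (b) of Theorem~\ref{main1}. Cases (c) and (d) are treated in Sections~\ref{sec:equal} and~\ref{sec:unequal}.

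\section{Convergence for asymptotically independent preactivations}\label{sec:general}

This section reduces the spectrum of $M$ to that of a kernel in two real variables. Only Assumption~\ref{hyp2} is in force. The laws $\nu_w,\nu_x$ may depend on $n$ and need not be symmetric, and $b_n>0$ is arbitrary. We write $\xi=\xi(w,x)=wx/b_n$.

\subsection{Preliminaries}

For probability measures on $[0,\infty[$, let $d(\mu,\mu')$ be the supremum of $|\int g(\sqrt y)\,\dd(\mu-\mu')(y)|$ over $1$-Lipschitz functions $g$ with $|g|\le1$. This is a complete metric for weak convergence. Let $\|\cdot\|_{\mathcal S_q}$ denote the Schatten norms. If $G$ and $G'$ are the Gram matrices of $(v_i)_{i\le N}$ and $(v_i')_{i\le N}$, the Hoffman--Wielandt and Lidskii inequalities give
\begin{equation}\label{eq:HW}
d(\hat\mu_G,\hat\mu_{G'})^2\le\frac1N\min\Big(\sum_i\|v_i-v_i'\|^2,\ \|G-G'\|_{\mathcal S_1}\Big).
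\end{equation}
Thus changing each entry of $\sqrt m\,Y$ by at most $\epsilon$ in $L^2$ moves $\hat\mu_M$ by at most $\epsilon$ in expected distance.

A perturbation of $Y$ of rank $r$ moves the distribution function of $\hat\mu_M$ by at most $r/p$ (see~\cite[Appendix A]{BS}). Resampling one $W_i$ or one $X_j$ is a perturbation of rank one. By the bounded differences inequality and the Borel--Cantelli lemma, as in~\cite[Lemma 5.3]{GP}, convergence of $\hat\mu_M$ in probability to a deterministic limit therefore implies almost sure convergence. We only prove the former. For the same reason, the spectral measure of a Gram matrix of independent vectors concentrates around its mean.

\begin{defn}[Limiting laws]\label{def:laws}
Let $s=(s_\ell)_{\ell\ge1}$ be nonnegative and nonincreasing, and let $\vartheta\ge\sum_\ell s_\ell^2$. Define $\nu_{\vartheta,s}$ by
\begin{equation}\label{eq:R}
R_{\nu_{\vartheta,s}}(z)=\vartheta-\sum_\ell s_\ell^2+\sum_\ell\frac{s_\ell^2}{1-s_\ell^2z/\psi}=\vartheta+\sum_\ell\frac{s_\ell^4z}{\psi-s_\ell^2z},
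\end{equation}
and set $\mu_{\vartheta,s}=\MP_\gamma\boxtimes\nu_{\vartheta,s}$.
\end{defn}

For finitely supported $s$, the measure $\nu_{\vartheta,s}$ is the free additive convolution of a point mass with dilations of $\MP_{1/\psi}$. The general case is obtained as a limit. Indeed, the free cumulants are $\kappa_1=\vartheta$ and $\kappa_r=\psi^{1-r}\sum_\ell s_\ell^{2r}\le\psi^{1-r}\vartheta^r$ for $r\ge2$, so the support always lies in $[0,\vartheta(1+\psi^{-1/2})^2]$. Since $s_\ell^2\le\vartheta/\ell$, the parameters with $\vartheta\le C$ form a compact set for the supremum distance. On this set the cumulants, and hence $\nu_{\vartheta,s}$ and $\mu_{\vartheta,s}$, are continuous. We note that
\begin{equation}\label{eq:m2}
\int y^2\,\dd\mu_{\vartheta,s}(y)=(1+\gamma)\vartheta^2+\psi^{-1}\sum_\ell s_\ell^4 .
\end{equation}

Write $\nu=\nu_{\vartheta,s}$ and $\mu=\mu_{\vartheta,s}$, and fix $\lambda>0$. Let $k$ and $g$ be the integrals of $(y+\lambda)^{-1}$ against $\nu$ and against $\gamma\mu+(1-\gamma)\delta_0$. The defining relation of the $R$-transform and the Marchenko--Pastur equation~\cite{NS,BS} read
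\begin{equation}\label{eq:fixed}
k\big(\lambda+R_\nu(-k)\big)=1,\qquad g\Big(\lambda+\gamma\int\frac{y\,\dd\nu(y)}{1+gy}\Big)=1.
\end{equation}
Each equation has only one positive solution, because its left-hand side is strictly increasing.

A \emph{kernel} is a function $\eta\in L^2(\nu_w\otimes\nu_x)$, which we also view as an operator from $L^2(\nu_x)$ to $L^2(\nu_w)$. We write $s(\eta)$ for its sequence of singular values, so that $\|\eta\|_\op=s_1(\eta)$ and $\|\eta\|_2^2=\sum_\ell s_\ell(\eta)^2$. Let $\E_w$ and $\E_x$ denote integration in one variable, and let $\Pi=(1-\E_w)(1-\E_x)$ be the centering in both.

\begin{defn}[Diffuse kernels]
A sequence of kernels $\eta=\eta_n$ is \emph{diffuse} if $\|\eta\|_2^2=O(1/n)$ and
\[
\|\eta\|_*^4:=\E|\eta|^4+n\E\big[(\E_w|\eta|^2)^2\big]+n\E\big[(\E_x|\eta|^2)^2\big]\longrightarrow0.
\]
\end{defn}

The norm $\|\cdot\|_*$ is monotone in $|\eta|$. The operators $\E_w$ and $\E_x$ contract it, by the inequalities of Jensen and Minkowski. Diffuse sequences are therefore stable under linear combinations, under domination, and under $\Pi$.

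\subsection{The limiting law}

\begin{hyp}[Pairwise independence]\label{hyp3}
Each of the pairs $(S_{11},S_{12})$ and $(S_{11},S_{21})$ converges in law to a pair of independent copies of a random variable $S$.
\end{hyp}

To handle unbounded activations later, we allow an additive term in the entries. Let $f$ be bounded and continuous, and let $\eta=\Pi\eta$ be real and diffuse. Except in Subsection~\ref{sec:tangent}, we will take $\eta=0$. For $\boldsymbol w\sim\nu_w^{\otimes n}$ and an independent $\boldsymbol x\sim\nu_x^{\otimes n}$, set
\[
F(\boldsymbol w,\boldsymbol x)=f\Big(\sum_{k=1}^n\xi(w_k,x_k)\Big)+\sum_{k=1}^n\eta(w_k,x_k),
\]
and define
\[
\vartheta_n=\var F,\qquad h_n(w,x)=\sqrt n\,\Pi\,\E[F\mid w_1=w,\ x_1=x].
\]
The functions $n^{-1/2}h_n(w_k,x_k)$ are the projections of $F-\E F$ on $n$ mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:bessel}
\|h_n\|_2^2\le\vartheta_n=O(1).
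\end{equation}

\begin{prop}\label{prop:main}
Under Assumptions~\ref{hyp2} and~\ref{hyp3}, let $Y_{ij}=m^{-1/2}F(W_i,X_j)$ and $M=YY^\top$. Then
\[
d\big(\hat\mu_M,\mu_{\vartheta_n,s(h_n)}\big)\longrightarrow0\quad\text{in probability}.
\]
\end{prop}

We first translate Assumption~\ref{hyp3} into estimates on $u_t=e^{it\xi}-1$ and $z_t=\E e^{it\xi}$.

\begin{lem}\label{lem:fourier}
Suppose that $S_{11}$ converges in law to $S$. Then $z_t=1+O(1/n)$ for each $t\in\R$, and the following hold.
\begin{enumerate}
\item[(a)] Assumption~\ref{hyp3} is equivalent to
\begin{equation}\label{eq:small}
\|\E_wu_t\|_2^2+\|\E_xu_t\|_2^2=o(1/n)\qquad\text{for each }t\in\R.
\end{equation}
It implies that $u_t$ is diffuse and that $\E[e^{itS_{11}}\mid W]\to\E e^{itS}$ in $L^2$.
\item[(b)] Assumption~\ref{hyp3} holds if Assumption~\ref{hyp1} does and $n\PP(|w|>\epsilon b_n)+n\PP(|x|>\epsilon b_n)\to0$ for all $\epsilon>0$.
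\end{enumerate}
\end{lem}

\begin{proof}
By~\cite[XVII.1, Theorem 1]{Fe}, convergence of $z_t^n$ to a characteristic function implies that this function has no zeros and that $n(z_t-1)$ converges. Next,
\[
\E\big|\E[e^{itS_{11}}\mid W]\big|^2=\E e^{it(S_{11}-S_{12})}=\big(|z_t|^2+\var(\E_xu_t)\big)^n,
\]
and $\|\E_xu_t\|_2^2=\var(\E_xu_t)+O(n^{-2})$. The following three statements are therefore equivalent:
\[
\|\E_xu_t\|_2^2=o(1/n),\qquad\E e^{it(S_{11}-S_{12})}\to|\E e^{itS}|^2,\qquad\E[e^{itS_{11}}\mid W]\to\E e^{itS}\ \text{in }L^2.
\]
The second follows from the asymptotic independence of $S_{11}$ and $S_{12}$. The third, for all $t$, implies it, since these variables are i.i.d.\ given $W$. The pair $(S_{11},S_{21})$ is treated in the same way. Finally, $|u_t|\le2$ and $|u_t|^2=-2\operatorname{Re}u_t$. Thus $\E|u_t|^4\le4\E|u_t|^2=O(1/n)$ and $\E_w|u_t|^2\le2|\E_wu_t|$, and likewise for $\E_x$. So~\eqref{eq:small} makes $u_t$ diffuse, which proves (a).

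For (b), symmetry gives $q(w):=-\E_xu_t=\E_x[1-\cos t\xi]\in[0,2]$, and $\E q=O(1/n)$. Splitting according to whether $|w|\le\epsilon b_n$, we get
\[
n\E q^2\le n\E q\cdot\E[2\wedge(t\epsilon x)^2]+4n\PP(|w|>\epsilon b_n).
\]
Let $n\to\infty$ and then $\epsilon\to0$. Exchanging $w$ and $x$ completes the proof of~\eqref{eq:small}.
\end{proof}

\subsection{Proof of convergence to the limiting law}

Real trigonometric polynomials, with arbitrary real frequencies, are dense in $L^2$ of the law of $S$, by uniqueness of the Fourier transform. We can thus replace $f$ by such a polynomial while changing $F$ by at most $\epsilon$ in $L^2$ for large $n$. This changes $\sqrt{\vartheta_n}$ by at most $\epsilon$. By~\eqref{eq:bessel} applied to the difference, the same is true of each $s_\ell(h_n)$. In view of~\eqref{eq:HW} and the uniform continuity of $\mu_{\vartheta,s}$, we may assume that
\[
f(y)=\sum_tf_te^{ity}
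\]
is a finite sum. Passing to subsequences, we may also assume that $\vartheta_n\to\vartheta$, $s(h_n)\to s$ and $\|h_n\|_2^2\to\vartheta'$, where $\sum_\ell s_\ell^2\le\vartheta'\le\vartheta$.

Given $W$, the columns of $\sqrt m\,Y$ are independent copies of $\by=(F(W_i,\boldsymbol x))_{i\le p}$. Set $K=\E[\by\by^\top\mid W]$. We need three lemmas. The first is a dimension-free form of the argument of Bai and Zhou~\cite{BZ}.

\begin{lem}\label{lem:gram}
Let $v_1,\dots,v_N$ be i.i.d.\ vectors in a separable real Hilbert space, with Gram matrix $G$. Suppose that $\Sigma=\E[v_1v_1^*]$ satisfies $\tr\Sigma\le C_0$ and $\|\Sigma\|_\op\le C_0/N$. For $\lambda>0$, set
\[
g=\frac1N\E\tr(G+\lambda)^{-1},\qquad\delta=\sup_{\|A\|_\op\le1}\E\big|\langle v_1,Av_1\rangle-\tr A\Sigma\big|.
\]
Then, with a constant $C$ depending only on $C_0$ and $\lambda$,
\[
\Big|g\big(\lambda+\tr\Sigma(1+Ng\Sigma)^{-1}\big)-1\Big|\le C(\delta+N^{-1/2}).
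\]
\end{lem}

\begin{lem}\label{lem:K}
The measure $\hat\mu_K$ converges in probability to $\nu_{\vartheta,s}$.
\end{lem}

\begin{lem}\label{lem:quadratic}
We have $\E\sup_{\|A\|_\op\le1}\var(\langle\by,A\by\rangle\mid W)=o(n^2)$.
\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
Choose $r$ larger than the maximum of the support of $\nu_{\vartheta,s}$, and let $P$ be the spectral projection of $K$ on $[0,r]$. By Lemma~\ref{lem:K}, $\rank(1-P)=o(n)$ and $\hat\mu_{PKP}\to\nu_{\vartheta,s}$ in probability. We may therefore replace $Y$ by $PY$.

Conditionally on $W$, apply Lemma~\ref{lem:gram} to the $N=m$ columns of $PY$. Here $\Sigma=PKP/m$, and $\delta\to0$ in probability by Lemma~\ref{lem:quadratic}. Moreover,
\[
\tr\Sigma(1+mg\Sigma)^{-1}=\frac pm\int\frac{y}{1+gy}\,\dd\hat\mu_{PKP}(y).
\]
For each $\lambda>0$, it follows that $g$ converges in probability to the solution of the second equation in~\eqref{eq:fixed}. By concentration, the spectral measure of $Y^\top PY$ converges to $\gamma\mu_{\vartheta,s}+(1-\gamma)\delta_0$. This matrix has the same nonzero eigenvalues as $PMP$, and the result follows.
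\end{proof}

We now prove the three lemmas.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gram}}]
Let $Q=\lambda(\lambda+\sum_jv_jv_j^*)^{-1}$. Define $Q_j$ in the same way without $v_j$, and let $q_j=\langle v_j,Q_jv_j\rangle\ge0$. The Schur complement and Sherman--Morrison formulas give
\begin{equation}\label{eq:SM}
\big((G+\lambda)^{-1}\big)_{jj}=\frac1{\lambda+q_j},\qquad Q_j-Q=\frac{Q_jv_jv_j^*Q_j}{\lambda+q_j},\qquad1-Q=\sum_j\frac{Q_jv_jv_j^*}{\lambda+q_j}.
\end{equation}
Since $0\le Q_j\le1$, we have $\|Q-Q_j\|_{\mathcal S_1}\le1$. The Efron--Stein inequality then gives $\var(\tr\Sigma Q)\le N\|\Sigma\|_\op^2$. With $\tau=\E\tr\Sigma Q$ and $\epsilon=\delta+N^{-1/2}$, we obtain $\E|q_1-\tau|=O(\epsilon)$. Consequently,
\[
g=(\lambda+\tau)^{-1}+O(\epsilon),\qquad\E|(\lambda+q_1)^{-1}-g|=O(\epsilon).
\]
Let $H=\Sigma(1+Ng\Sigma)^{-1}$, so that $\|NH\|_\op\le C_0$. Multiplying the last identity in~\eqref{eq:SM} by $H$ and taking traces, we find
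\[
\tr H-\E\tr HQ=\E\frac{\langle v_1,NHQ_1v_1\rangle}{\lambda+q_1}=Ng\,\E\tr\Sigma HQ_1+O(\epsilon)=Ng\,\E\tr\Sigma HQ+O(\epsilon).
\]
As $H+Ng\Sigma H=\Sigma$, this says that $\tr H=\tau+O(\epsilon)$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:K}}]
The kernel $z_t+\Pi u_t$ is an orthogonal projection of $e^{it\xi}$. Its squared norm is $1-\var(\E_wu_t)-\var(\E_xu_t)=1-o(1/n)$, by~\eqref{eq:small}. Therefore
\[
\Big\|\prod_ke^{it\xi(w_k,x_k)}-\prod_k\big(z_t+\Pi u_t(w_k,x_k)\big)\Big\|_2^2=1-\big(1-o(1/n)\big)^n\longrightarrow0.
\]
Expanding the second product shows that $\|F-\widetilde F\|_2\to0$, where $\widetilde F=\sum_{I\subseteq[n]}F_I$ and
\[
F_\emptyset=\E F,\qquad F_{\{k\}}=\frac{h_n(w_k,x_k)}{\sqrt n},\qquad F_I=\sum_tf_tz_t^{n-|I|}\prod_{k\in I}\Pi u_t(w_k,x_k)\quad(|I|\ge2).
\]
Here we used $n^{-1/2}h_n=\sum_tf_tz_t^{n-1}\Pi u_t+\eta$, which also shows that $n^{-1/2}h_n$ is diffuse. Each $F_I$ is real, depends only on $(w_k,x_k)_{k\in I}$, and has mean zero in each of these $2|I|$ variables.

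The matrix $K$ is the Gram matrix of the functions $F(W_i,\cdot)\in L^2(\nu_x^{\otimes n})$. By~\eqref{eq:HW}, we may replace it by the Gram matrix $\widetilde K$ of the functions $\widetilde F(W_i,\cdot)$. Orthogonality in $\boldsymbol x$ gives
\[
\widetilde K=F_\emptyset^2\,\1\1^\top+K'+K'',
\]
where $K'$ and $K''$ collect the terms with $|I|=1$ and $|I|\ge2$. The first matrix has rank at most one and can be discarded.

The matrix $K'$ is the Gram matrix of the i.i.d.\ vectors $v_i=n^{-1/2}(h_n(W_{ik},\cdot))_{k\le n}\in L^2(\nu_x)^n$. The $n$ blocks of $v_1$ are independent and centered. Its covariance $\Sigma$ thus has the eigenvalues $s_\ell(h_n)^2/n$, each repeated $n$ times. For self-adjoint $A$ with $\|A\|_\op\le1$, separating the diagonal and off-diagonal blocks of $A$ yields
\begin{equation}\label{eq:block}
\var\langle v_1,Av_1\rangle\le\|n^{-1/2}h_n\|_*^4+2\tr(A\Sigma A\Sigma)\le\|n^{-1/2}h_n\|_*^4+2\tr\Sigma^2\longrightarrow0.
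\end{equation}
By Lemma~\ref{lem:gram}, the number $k_n=p^{-1}\E\tr(K'+\lambda)^{-1}$ satisfies
\[
k_n\Big(\lambda+\|h_n\|_2^2-\sum_\ell\frac{k_ns_\ell(h_n)^4}{n/p+k_ns_\ell(h_n)^2}\Big)\longrightarrow1.
\]
We can pass to the limit in the sum because $s_\ell(h_n)^4=O(\ell^{-2})$. By~\eqref{eq:fixed} and concentration, $\hat\mu_{K'}\to\nu_{\vartheta',s}$ in probability.

It remains to show that $K''$ is close to a multiple of the identity. The entry $K''_{12}$ is the sum, over $|I|\ge2$, of the variables $\langle F_I(W_1,\cdot),F_I(W_2,\cdot)\rangle$. These are centered and uncorrelated, as one sees by integrating over a single $W_{1k}$. Since $\|F_I\|_2^2\le C(C/n)^{|I|}$, we get
\[
\E(K''_{12})^2\le\sum_{|I|\ge2}\|F_I\|_2^4\le C^2\sum_{r\ge2}\frac{n^r}{r!}\Big(\frac Cn\Big)^{2r}=O(n^{-2}).
\]
The off-diagonal part of $K''$ thus has expected $\mathcal S_2$-norm $O(1)$, and expected $\mathcal S_1$-norm $O(\sqrt n)$.

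On the diagonal, $\E K''_{11}=\var\widetilde F-\|h_n\|_2^2\to\vartheta-\vartheta'$. We claim that $K''_{11}-\E K''_{11}\to0$ in $L^1$. As $K''$ does not depend on $\eta$, we may take $\eta=0$ here. Then $K_{11}=\E[f(S_{11})^2\mid W]$ concentrates by Lemma~\ref{lem:fourier}(a), because $f^2$ is a trigonometric polynomial. Moreover $\widetilde K_{11}-K_{11}\to0$ in $L^1$, and $K'_{11}$ concentrates by~\eqref{eq:block}. This proves the claim.

We conclude that $\E\|K''-(\vartheta-\vartheta')\|_{\mathcal S_1}=o(n)$. By~\eqref{eq:HW}, the limit of $\hat\mu_K$ is $\nu_{\vartheta',s}$ translated by $\vartheta-\vartheta'$, which is $\nu_{\vartheta,s}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:quadratic}}]
We may take $A$ symmetric. Let $\Delta_k\in\R^p$ be the change in $\by$ when $x_k$ is replaced by an independent copy $x_k'$, and let $\Delta$ be the matrix with columns $\Delta_k$. The quadratic form changes by $2\langle A\by,\Delta_k\rangle+\langle\Delta_k,A\Delta_k\rangle$. The Efron--Stein inequality therefore gives
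\[
\var(\langle\by,A\by\rangle\mid W)\le\E\big[4\|\by\|^2\|\Delta\|_{\mathcal S_4}^2+\|\Delta\|_{\mathcal S_4}^4\mid W\big].
\]
The right-hand side does not depend on $A$. By the Cauchy--Schwarz inequality, it suffices to prove that $\E\|\by\|^4=O(n^2)$ and $\E\|\Delta\|_{\mathcal S_4}^4=o(n^2)$.

The first bound holds because $f$ is bounded and the variables $e_i=\sum_k\eta(W_{ik},x_k)$ satisfy
\[
\E e_1^4\le n\E\eta^4+3(n\E\eta^2)^2=O(n),\qquad\E e_1^2e_2^2\le n\E[(\E_w\eta^2)^2]+(n\E\eta^2)^2=O(1).
\]
For the second, write
\[
\Delta_{ik}=\sum_tf_t\,e^{itW_i\cdot\boldsymbol x/b_n}\big(e^{itW_{ik}(x_k'-x_k)/b_n}-1\big)+\eta(W_{ik},x_k')-\eta(W_{ik},x_k).
\]
The factors $e^{itW_i\cdot\boldsymbol x/b_n}$ form a diagonal unitary matrix, which does not affect Schatten norms. It is thus enough to consider matrices $\mathbf B=(B(W_{ik},x_k,x_k'))_{i,k}$, where
\[
B=u_t'+\bar u_t+u_t'\bar u_t\qquad\text{or}\qquad B=\eta'-\eta,
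\]
and a prime denotes evaluation at $(w,x')$. In the first case, $|B|\le|u_t|+|u_t'|$ and $|\E_wB|\le2|\E_wu_t|+2|\E_wu_t'|$. In the second, $\E_wB=0$. By Lemma~\ref{lem:fourier}, in both cases
\[
\E|B|^4=o(1),\qquad\E|B|^2=O(1/n),\qquad\E[(\E_w|B|^2)^2]+\E|\E_wB|^2=o(1/n).
\]
The columns of $\mathbf B$ are independent. We expand $\tr(\mathbf B^*\mathbf B)^2$ according to whether the two row indices and the two column indices coincide, and obtain
\[
\E\|\mathbf B\|_{\mathcal S_4}^4\le pn\,\E|B|^4+pn^2(\E|B|^2)^2+p^2n\,\E[(\E_w|B|^2)^2]+p^2n^2(\E|\E_wB|^2)^2=o(n^2).\qedhere
\]
\end{proof}

\section{The Gaussian domain of attraction}\label{sec:gauss}

We now compute the singular values of $h_n$ when the preactivations are Gaussian. Here and in the remaining sections, let
\[
g_n(y)=\E f\Big(y+\sum_{k=2}^n\xi(w_k,x_k)\Big),
\]
so that $h_n=\sqrt n\,\Pi g_n(\xi)$ when $\eta=0$.

\subsection{The truncated product kernel}

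\begin{lem}\label{lem:DA}
Under the hypotheses of Theorem~\ref{main2}, the function $L$ is slowly varying and
\begin{equation}\label{eq:CLT}
n\E[\xi^2\1_{|\xi|\le1}]\to1,\qquad n\PP(|\xi|>\epsilon)\to0\quad\text{for all }\epsilon>0.
\end{equation}
Moreover, Assumption~\ref{hyp3} holds with $S=Z$.
\end{lem}

The first assertion goes back to Maller~\cite{Ma}; we include the short proof.

\begin{proof}
By~\cite[VIII.9]{Fe}, $L_x$ is slowly varying if and only if $t^2\PP(|x|>t)=o(L_x(t))$, and similarly for $L_w$ and $L$. Choose $r$ such that $t^2\PP(|x|>t)\le\epsilon L_x(t)$ for $t\ge r$. Conditioning on $w$ and using $L(t)=\E[w^2L_x(t/|w|)]$, we find
\[
t^2\PP(|wx|>t)\le\epsilon L(t)+t^2\PP(|w|>t/r)=\epsilon L(t)+o(L_w(t)).
\]
Since $L(t)\ge L_x(c)L_w(t/c)$ for every $c>0$, the last term is $o(L(t))$. Hence $t^2\PP(|wx|>t)=o(L(t))$ and $L$ is slowly varying. The definition of $b_n$ now gives~\eqref{eq:CLT}, and $S_{11}$ converges to $Z$ by the central limit theorem. Finally, $\PP(|w|>\epsilon b_n)\PP(|x|>c)\le\PP(|\xi|>c\epsilon)$, and the same holds with $w$ and $x$ exchanged. So Lemma~\ref{lem:fourier}(b) applies.
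\end{proof}

\begin{lem}\label{lem:kernel}
Let $\nu_w,\nu_x$ be symmetric laws, possibly depending on $n$, that satisfy~\eqref{eq:CLT}. For bounded continuous $f$,
\[
\sqrt n\,\big\|\Pi g_n(\xi)-a_0\,\xi\1_{|\xi|\le1}\big\|_2\longrightarrow0.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:bessel} and density, we may assume that $f$ is a trigonometric polynomial. Then
\[
|g_n(y)-g_n(0)-g_n'(0)y\1_{|y|\le1}|\le C(1\wedge y^2),
\]
and $n\E[1\wedge\xi^4]\to0$ by~\eqref{eq:CLT}. The projection $\Pi$ annihilates constants and, by symmetry, fixes $\xi\1_{|\xi|\le1}$. Finally, $g_n'(0)\to\E f'(Z)=a_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main2}}]
Let $\tau_n=wx\1_{|wx|\le b_n}/\sqrt{L(b_n)}$, so that $\|\tau_n\|_2=1$. The two lemmas and Proposition~\ref{prop:main} show that
\[
d\big(\hat\mu_M,\mu_{\theta_1,|a_0|s(\tau_n)}\big)\to0\quad\text{in probability}.
\]
If $uv\le b_n$, the restriction of $\tau_n$ to $\{|w|\le u\}\times\{|x|\le v\}$ has rank at most one. Hence $s_1(\tau_n)^2\ge L_w(u)L_x(v)/L(b_n)$. Condition~\eqref{eq:criterion} thus implies $s(\tau_n)\to(1,0,0,\dots)$, and~\eqref{eq:R} becomes~\eqref{eq:PW}.

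Conversely, suppose that $\theta_2\ne0$ and that $\hat\mu_M$ converges to the Pennington--Worah law. Applying~\eqref{eq:m2} to the limit points of $s(\tau_n)$ shows that $\sum_\ell s_\ell(\tau_n)^4\to1$. Let $(U,V)$ and $(U',V')$ be independent copies of $(|w|,|x|)$ under the probability measure $\tau_n^2\,\dd\nu_w\,\dd\nu_x$. Then
\[
\sum_\ell s_\ell(\tau_n)^4=\E\big[\tau_n(w,x)\tau_n(w,x')\tau_n(w',x')\tau_n(w',x)\big]=\PP(UV'\le b_n,\ U'V\le b_n).
\]
Fix $\delta\in\,]0,1[$, and let $u$ and $v$ be $(1-\delta)$-quantiles of $U$ and $V$. Since $\PP(UV'\ge uv)\ge\delta^2$, we must have $uv\le b_n$ for large $n$. Then
\[
\frac{L_w(u)L_x(v)}{L(b_n)}=\PP(U\le u,\ V\le v)\ge1-2\delta,
\]
which proves~\eqref{eq:criterion}.

Suppose finally that $\E w^2<\infty$. Monotonicity and Potter's bounds~\cite[Theorem 1.5.6]{BGT} give $L_x(t/|w|)\le C\max(1,|w|^{-1})L_x(t)$ for large $t$. By dominated convergence, $L(t)\sim\E[w^2]L_x(t)$. Taking $v=b_n/u$ with $u$ fixed and large gives~\eqref{eq:criterion}. The case $\E x^2<\infty$ is symmetric.
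\end{proof}

In case (a) of Theorem~\ref{main1}, one variable has finite variance and the other has a bounded or logarithmic truncated variance. This case is therefore proved.

\subsection{The tangent law}\label{sec:tangent}

For $a,b\in\R$, let $T_{a,b}$ be the operator on $L^2[0,1]$ with kernel $a\1_{u+v\le1}+b\1_{u+v>1}$.

\begin{lem}\label{lem:volterra}
We have $\prod_\ell\big(1-zs_\ell(T_{a,b})^2\big)=D_{a,b}(z)$.
\end{lem}

\begin{proof}
The case $a=b$ is immediate, so let $a\ne b$. After the reflection $u\mapsto1-u$, the operator becomes $T\varphi(u)=a\int_0^u\varphi+b\int_u^1\varphi$. Suppose that $T\varphi=s\chi$ and $T^*\chi=s\varphi$ with $s>0$, and set $\omega=(a-b)/s$. Then
\[
\chi'=\omega\varphi,\qquad\varphi'=-\omega\chi,\qquad a\chi(0)=b\chi(1),\qquad b\varphi(0)=a\varphi(1).
\]
Thus $(\chi(0),\varphi(0))$ determines $(\chi,\varphi)$ and lies in the null space of
\[
\begin{pmatrix}a-b\cos\omega&-b\sin\omega\\ a\sin\omega&b-a\cos\omega\end{pmatrix}.
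\]
The determinant is $2ab-(a^2+b^2)\cos\omega=-(a-b)^2D_{a,b}(s^{-2})$. Hence $s^{-2}$ is a zero of $D_{a,b}$, of order at least the multiplicity of $s$.

The function $D_{a,b}$ is entire of order $1/2$. Its zeros $z_j$ are positive, because $|2ab|\le a^2+b^2$. Hadamard's theorem gives $D_{a,b}(z)=\prod_j(1-z/z_j)$, so
\[
\sum_jz_j^{-1}=-D_{a,b}'(0)=\frac{a^2+b^2}2=\sum_\ell s_\ell(T)^2 .
\]
The numbers $s_\ell(T)^{-2}$ therefore exhaust the zeros, with multiplicity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main3}}]
\emph{Step 1: truncation.} Set $t_n=n^{1/2}(\log n)^{1/4}$, so that $n\PP(|w|>t_n)+n\PP(|x|>t_n)\to0$. Replace by zero the entries of $W$ and $X$ that exceed $t_n$ in absolute value, keeping $b_n$ unchanged. This affects $o(n)$ rows and columns of $Y$ in expectation, so it does not change the limit. The conclusions~\eqref{eq:CLT} and Assumption~\ref{hyp3} of Lemma~\ref{lem:DA} also persist. From now on $w$ and $x$ are the truncated variables, while $L_w$ still refers to the original law. Since $L_w(t)\sim2c_w\log t$, we have $\E w^2\sim c_w\log n$. Also $\E w^4=O(t_n^2)$, and similarly for $x$.

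\emph{Step 2: the triangle.} Let $q_w$ be the quantile function of $|w|$ under the probability measure $w^2\,\dd\nu_w/\E w^2$, and define $q_x$ likewise. For $0<u<1$ we have $L_w(n^{u/2})/L_w(t_n)\to u$, and hence $q_w(u)=n^{u/2+o(1)}$. The same holds for $q_x$. Moreover $b_n=n^{1/2+o(1)}$, since $b_n^2\sim nL(b_n)$ and $L$ is slowly varying. Therefore
\begin{equation}\label{eq:triangle}
J_n(u,v):=\1_{q_w(u)q_x(v)\le b_n}\longrightarrow\1_{u+v\le1}\qquad\text{almost everywhere and in }L^2([0,1]^2).
\end{equation}
The integral of $J_n$ is $\E[\xi^2\1_{|\xi|\le1}]/\E\xi^2$. By~\eqref{eq:CLT}, it follows that $n\E\xi^2\to2$, which is the stated asymptotics of $b_n$. In particular,
\[
\|\xi\|_*^4=O\Big(\frac{t_n^4+nt_n^2\log^2n}{b_n^4}\Big)\longrightarrow0,
\]
so $\xi$ is diffuse.

\emph{Step 3: the large products.} Define $\zeta=(a_1\xi+a_2|\xi|)\1_{|\xi|>1}$, and let $\xi_k,\zeta_k$ be the values of $\xi,\zeta$ at $(W_{1k},X_{k1})$. Set $\bar S=\sum_k\xi_k\1_{|\xi_k|\le1}$ and $N=\#\{k:|\xi_k|>1\}$. Then $\E\bar S^4=O(1)$ and $\E N\to0$. The assumption on $f$ gives
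\[
\Big|f(S_{11})-f(\bar S)-\sum_k\zeta_k\Big|\le C(1+|\bar S|)\1_{N\ge1}+C\1_{N\ge2}\sum_k|\xi_k|\1_{|\xi_k|>1}.
\]
The first term tends to zero in $L^2$. By the Cauchy--Schwarz inequality and independence, the second moment of the other term is at most
\[
C^2\,\E\Big[N\1_{N\ge2}\sum_k\xi_k^2\1_{|\xi_k|>1}\Big]\le2C^2\,n\E\xi^2\cdot\E N\longrightarrow0.
\]
Let $f^{(r)}=(-r)\vee f\wedge r$. As $\bar S$ converges in law to $Z$ and $f(\bar S)^2$ is uniformly integrable, we obtain
\begin{equation}\label{eq:clip}
\lim_{r\to\infty}\limsup_{n\to\infty}\Big\|f(S_{11})-f^{(r)}(S_{11})-\sum_k\zeta_k\Big\|_2=0.
\end{equation}

The kernel $\eta=\Pi\zeta$ is diffuse, since $|\zeta|\le C|\xi|$. Replacing $\zeta$ by $\eta$ changes the matrix $(\sum_k\zeta(W_{ik},X_{kj}))_{i,j}$ by a matrix of rank at most two. Furthermore, the bound $\PP(|x|>t)\le Ct^{-2}$ gives $\E_x|\zeta|\le Cw^2/b_n^2$. Hence $n\|\E_x\zeta\|_2^2=O(nt_n^2/b_n^4)\to0$. The same holds for $\E_w\zeta$, so $\sqrt n\,\|\eta-\zeta\|_2\to0$.

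\emph{Step 4: the singular values.} We apply Proposition~\ref{prop:main} to $f^{(r)}$ and $\eta$. With $a=\E[Zf^{(r)}(Z)]$, Lemma~\ref{lem:kernel} gives
\[
h_n=\sqrt n\,\xi\,\big(a\1_{|\xi|\le1}+a_1\1_{|\xi|>1}\big)+\sqrt n\,|\xi|\,a_2\1_{|\xi|>1}+o(1)\qquad\text{in }L^2.
\]
The kernels $\zeta$ and $\xi\1_{|\xi|\le1}$ are orthogonal, and $n\E\zeta^2\to a_1^2+a_2^2$. It follows that
\[
\vartheta_n\to\var f^{(r)}(Z)+a_1^2+a_2^2 .
\]
The first term of $h_n$ is odd in each variable and the second is even, so they form an orthogonal direct sum of operators. We absorb the factors $w,x$ (respectively $|w|,|x|$) into the underlying measures and parametrize by $q_w,q_x$. This shows that the two terms have the same nonzero singular values as the kernels
\[
(n\E\xi^2)^{1/2}\big(aJ_n+a_1(1-J_n)\big)\qquad\text{and}\qquad(n\E\xi^2)^{1/2}a_2(1-J_n)
\]
on $[0,1]^2$. By~\eqref{eq:triangle}, these converge in $L^2$ to $\sqrt2\,T_{a,a_1}$ and $\sqrt2\,T_{0,a_2}$.

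We now let $r\to\infty$, using~\eqref{eq:clip}, \eqref{eq:HW} and the continuity of $\mu_{\vartheta,s}$. We find that $\hat\mu_M\to\mu_{\vartheta,s}$, where
\[
\vartheta=\theta_1+a_1^2+a_2^2,\qquad s=\sqrt2\,s(T_{a_0,a_1}\oplus T_{0,a_2}).
\]
In particular, $\vartheta-\sum_\ell s_\ell^2=\theta_1-\theta_2$. Formula~\eqref{eq:general} follows from~\eqref{eq:R} and Lemma~\ref{lem:volterra}.
\end{proof}

\section{Equal tail indices below two}\label{sec:equal}

We prove case (c) of Theorem~\ref{main1} in a more general form. Write $\bar F_w$, $\bar F_x$ and $\bar F$ for the tail functions of $|w|$, $|x|$ and $|wx|$.

\begin{prop}\label{prop:equal}
Under Assumptions~\ref{hyp1} and~\ref{hyp2}, suppose that $\bar F_w$ and $\bar F_x$ are regularly varying with the same index $-\alpha$, where $\alpha\in\,]0,2[$, and that $\E|w|^\alpha=\E|x|^\alpha=\infty$. Then $S_{11}$ converges in law to a symmetric $\alpha$-stable variable $S$. For every bounded continuous $f$, the measure $\hat\mu_M$ converges weakly almost surely to $\MP_\gamma$ dilated by $\var f(S)$.
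\end{prop}

The proof rests on the fact that no single rectangle carries a positive fraction of the event $\{|wx|>t\}$.

\begin{lem}\label{lem:rect}
Under these hypotheses, let $\rho(t)=\sup_{u,v>0,\,uv=t}\bar F_w(u)\bar F_x(v)$. Then $\bar F_w(t)$, $\bar F_x(t)$ and $\rho(t)$ are all $o(\bar F(t))$ as $t\to\infty$. Moreover, $\|\1_{|wx|>t}\|_\op\le2\sqrt{\rho(t)}$ for all $t>0$.
\end{lem}

\begin{proof}
Since $\bar F(t)=\E\bar F_x(t/|w|)$, Fatou's lemma gives $\liminf\bar F(t)/\bar F_x(t)\ge\E|w|^\alpha=\infty$. The same argument applies to $\bar F_w$.

Consider next a sequence with $uv=t\to\infty$. By symmetry and by passing to a subsequence, we may assume that $v\to\infty$, and that either $u\le C$ or $u\to\infty$. In the first case, $\bar F_w(u)\bar F_x(v)\le\bar F_x(t/C)=o(\bar F(t))$. In the second, the events
\[
\{2^ju<|w|\le2^{j+1}u,\ |x|>2^{-j}v\},\qquad j\ge0,
\]
are disjoint subsets of $\{|wx|>t\}$. For each fixed $j$, the probability of this event is equivalent to $(1-2^{-\alpha})\bar F_w(u)\bar F_x(v)$. Hence $\bar F_w(u)\bar F_x(v)=o(\bar F(t))$ in this case too.

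For the last claim, represent $|w|$ as $\inf\{u\ge0:\bar F_w(u)\le y\}$ with $y$ uniform on $]0,1[$. Represent $|x|$ in the same way through a variable $y'$. If $|wx|>t$, there are $u<|w|$ and $v<|x|$ with $uv=t$, and then $yy'<\bar F_w(u)\bar F_x(v)\le\rho(t)$. Our kernel is thus dominated by $\1_{yy'\le\rho(t)}$. The latter has norm at most $2\sqrt{\rho(t)}$, by the Schur test with the function $y^{-1/2}$, as in Hardy's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:equal}}]
By a theorem of Embrechts and Goldie~\cite{EG}, if two independent nonnegative variables have regularly varying tails of index $-\alpha$, then so does their product. Karamata's theorem then gives $n\bar F(b_n)\to1-\alpha/2$, and $S_{11}$ converges to a symmetric $\alpha$-stable law~\cite[XVII.5]{Fe}. Lemmas~\ref{lem:rect} and~\ref{lem:fourier}(b) show that Assumption~\ref{hyp3} holds. Since $\nu_{\vartheta,0}=\delta_\vartheta$, it suffices by Proposition~\ref{prop:main} to prove that $\|h_n\|_\op\to0$.

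By~\eqref{eq:bessel} and density, we may assume that $f$ is a trigonometric polynomial. Then
\[
|g_n(\xi)-g_n(0)|\le C(1\wedge|\xi|)=\frac C{b_n}\int_0^{b_n}\1_{|wx|>t}\,\dd t .
\]
Applying $\Pi$ amounts to multiplying an operator by orthogonal projections on both sides, so it does not increase the operator norm. Lemma~\ref{lem:rect} therefore gives
\[
\|h_n\|_\op\le\frac{2C\sqrt n}{b_n}\int_0^{b_n}\sqrt{\rho(t)}\,\dd t=o\Big(\frac{\sqrt n}{b_n}\int_0^{b_n}\sqrt{\bar F(t)}\,\dd t\Big)=o\Big(\sqrt{n\bar F(b_n)}\Big)=o(1).
\]
Here we used Karamata's theorem~\cite[Proposition 1.5.8]{BGT} for $\sqrt{\bar F}$, whose index $-\alpha/2$ is larger than $-1$.
\end{proof}

\section{Unequal tail indices}\label{sec:unequal}

It remains to prove case (d) of Theorem~\ref{main1}. The matrices $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues. After transposing and rescaling, we may thus assume that $\alpha<\min(\beta,2)$.

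Breiman's lemma~\cite{Br} states that $\bar F(t)\sim\E[|x|^\alpha]\,\bar F_w(t)$ when $\bar F_w$ is regularly varying of index $-\alpha$ and $x\not\equiv0$ has a finite moment of order larger than $\alpha$. In our case this gives $b_n\sim cn^{1/\alpha}$ for some $c>0$. The following proposition therefore completes the proof.

\begin{prop}\label{prop:unequal}
Under Assumptions~\ref{hyp1} and~\ref{hyp2}, suppose that $\bar F_w(t)\sim c_wt^{-\alpha}$ with $\alpha\in\,]0,2[$, and that $\E|x|^{\alpha'}<\infty$ for some $\alpha'>\alpha$. Take any normalization $b_n\sim cn^{1/\alpha}$ with $c>0$. Let $f\not\equiv0$ be odd, bounded and continuous. Then $\hat\mu_M$ converges weakly almost surely to a deterministic probability measure $\mu$ with unbounded support.
\end{prop}

We use the following case of~\cite[Theorem 1.6]{GP}. Let the data have a fixed symmetric law with moments of all orders. Let the normalized weights $\tilde w$ be symmetric, and suppose that $n\log\E e^{it\tilde w}$ converges uniformly in $t$ to a bounded function. Then, for every odd $f\in C_c^\infty(\R)$, the measure $\hat\mu_M$ converges weakly almost surely to a deterministic limit.

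\begin{proof}
By Breiman's lemma, $S_{11}$ converges in law to a nondegenerate symmetric $\alpha$-stable variable $S$.

\emph{Existence of the limit.} Set $[y]_\epsilon=\operatorname{sign}(y)\,\epsilon\lfloor|y|/\epsilon\rfloor\1_{|y|\le1/\epsilon}$. Consider the model with weights $[W_{ik}/b_n]_\epsilon$ and data $[X_{kj}]_\epsilon$, and call its preactivations $S_{ij}^\epsilon$. The data are bounded. The weights take finitely many nonzero values, and $n$ times the probability of each value converges. The quoted theorem thus applies to this model.

Since $\bar F_w(t)\le Ct^{-\alpha}$, we can couple $w$ with a uniform variable $u$ on $]0,n[$ so that $|w|/b_n\le Cu^{-1/\alpha}$. The difference $S_{11}-S_{11}^\epsilon$ is a sum of $n$ i.i.d.\ symmetric terms, so
\[
\E\big[1\wedge(S_{11}-S_{11}^\epsilon)^2\big]\le n\E\big[1\wedge(\xi-[w/b_n]_\epsilon[x]_\epsilon)^2\big]\le\int_0^\infty\E\sup_{|y|\le Cu^{-1/\alpha}}1\wedge\big(yx-[y]_\epsilon[x]_\epsilon\big)^2\,\dd u .
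\]
The right-hand side does not depend on $n$. It tends to zero with $\epsilon$ by dominated convergence, since $\int_0^\infty\E[1\wedge(u^{-2/\alpha}x^2)]\,\dd u$ is a finite multiple of $\E|x|^\alpha$.

Given $\delta>0$, we can therefore choose first an odd $f_\delta\in C_c^\infty(\R)$ and then $\epsilon$, so that $\limsup_n\|f(S_{11})-f_\delta(S_{11}^\epsilon)\|_2\le\delta$. Let $\mu_\delta$ be the limiting law of the corresponding model. By~\eqref{eq:HW}, $\limsup_n\E\,d(\hat\mu_M,\mu_\delta)\le\delta$. The family $(\mu_\delta)$ is thus Cauchy as $\delta\to0$, and $\hat\mu_M$ converges to its limit $\mu$.

\emph{Unbounded support.} The functions $g_n$ converge locally uniformly to the odd continuous function $g(y)=\E f(y+S)$. The characteristic function of $S$ has no zeros, so by Wiener's Tauberian theorem the translates of its density span a dense subspace of $L^1(\R)$. Hence $g\not\equiv0$. We can thus choose $a>0$ such that $\chi(x)=g(ax)$ satisfies $\sigma^2:=\E\chi(x)^2>0$. There is then a compact interval $J\subset\,]0,\infty[$, with $a$ in its interior, such that
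\[
\E[g_n(yx)\chi(x)]\ge\sigma^2/2\qquad\text{for all }y\in J\text{ and all large }n.
\]

Fix an integer $r\ge1$. Let $N_k=\#\{i:W_{ik}/b_n\in J\}$ and $\pi_n=\PP(N_1=r)$. As $N_1$ converges to a nondegenerate Poisson law, $\pi_n$ has a positive limit. Define $U\in\R^{p\times n}$ and $V\in\R^{n\times m}$ by
\[
U_{ik}=\1_{\{W_{ik}/b_n\in J,\ N_k=r\}},\qquad V_{kj}=\chi(X_{kj})/\sqrt m .
\]
We estimate the Hilbert--Schmidt product of $Y$ and $UV$. Conditioning on $X_{kj}$ and on the $k$th column of $W$ gives
\begin{equation}\label{eq:lower}
\E\langle Y,UV\rangle=\frac1m\sum_{i,j,k}\E\big[U_{ik}\,\chi(X_{kj})\,g_n(W_{ik}X_{kj}/b_n)\big]\ge\frac{\sigma^2}2\,rn\pi_n .
\end{equation}

Suppose now that $\mu([0,\Lambda^2[)=1$ for some finite $\Lambda$. Let $P$ be the spectral projection of $M$ on $[\Lambda^2,\infty[$, so that $\E\rank P=o(n)$ and $\|(1-P)Y\|_\op\le\Lambda$. Writing $UV$ as a sum over $k$ of matrices of rank at most one, we get
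\begin{equation}\label{eq:upper}
\E\langle(1-P)Y,UV\rangle\le\Lambda\|f\|_\infty\sqrt r\,n\pi_n .
\end{equation}
The remaining part satisfies
\[
|\langle PY,UV\rangle|\le\|Y\|_{\mathcal S_2}\,\|V\|_\op\,(\rank P)^{1/4}\,\|U\|_{\mathcal S_4}.
\]
Here $\|Y\|_{\mathcal S_2}\le\|f\|_\infty\sqrt p$. Also $\E\|V\|_\op^2=O(1)$, because $\sqrt m\,V$ has bounded centered i.i.d.\ entries. The entries of $U^\top U$ lie in $[0,r]$, and the row sums of $U$ are dominated by binomial variables with bounded mean. Hence
\[
\E\|U\|_{\mathcal S_4}^4\le r\sum_i\E\Big(\sum_kU_{ik}\Big)^2=O(n).
\]
By H\"older's inequality, $\E|\langle PY,UV\rangle|=o(n)$. Comparing~\eqref{eq:lower} with~\eqref{eq:upper} now gives $\sigma^2\sqrt r\le2\Lambda\|f\|_\infty$. Since $r$ is arbitrary, this is a contradiction.
\end{proof}

\end{document}
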